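# Failure of the Kurdyka-Łojasiewicz Property for Convex Penalties with Geometric or Dirichlet Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the PALM algorithm of Bolte, Sabach and Teboulle rests on the Kurdyka-Łojasiewicz (KL) property. We study this property for the quadratic penalty of a consistent countable system of linear inequalities in $\mathbb R^d$, with geometric or Dirichlet process weights. Statements involving randomness hold almost surely. For coefficient vectors that are bounded and bounded away from zero, we prove that the property fails at every $C^2$ boundary point of a full-dimensional solution set having two nonzero principal curvatures, whatever the inequalities and their order. For unit right-hand sides and coefficient vectors with round, slowly growing convex hulls, we give a necessary and sufficient condition. When these vectors are independent with density proportional to $\exp(-\|a\|^\beta)$ and $d\ge2$, the condition is $\beta(d-1)<2$, so Gaussian data violate the property already in the plane. Wherever the property fails, so does the local inequality used to prove that PALM has finite length.

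**Key words:** Convex feasibility, Dirichlet process, Kurdyka-Łojasiewicz property, PALM, plank problem, random polytopes, squared hinge loss.

**Mathematics Subject Classification (2020):** 90C25, 90C34, 26D10, 52A27, 60D05.

## 1 Introduction

Bolte, Sabach and Teboulle [5] proved that bounded sequences of the Proximal Alternating Linearized Minimization (PALM) algorithm have finite length when the objective is a KL function and satisfies suitable smoothness assumptions. They presented this theorem as new for convex problems too. Their appendix argues that the KL hypothesis costs little in the convex case: the known counterexample has strongly oscillating level sets, which they consider "highly unlikely" to occur in a model of a real problem.

In this work we test that expectation on the model

$$F(x):=\sum_{k\ge1}p_k\big(\langle a_k,x\rangle-b_k\big)_+^2,\qquad x\in\mathbb R^d. \tag{1.1}$$

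With unit vectors $a_k$, this is the proximity function behind parallel projection methods for countably many constraints (see, *e.g.*, [8]), and $p_k=2^{-k}$ is the obvious choice of weights. With stick-breaking weights and independent data, it is a squared hinge risk under a Dirichlet process [11]. Risks under such random measures are the objectives minimized in Bayesian nonparametric learning [9].

Earlier results on convex functions are of two kinds. On the positive side, the KL property follows from growth conditions around the minimizers, see [2, Theorem 30], [3] and [5, Example 5.4]. On the negative side, Bolte, Daniilidis, Ley and Mazet [2, Section 4.3] built a $C^2$ convex counterexample in the plane. Bolte and Pauwels [4] improved it to a $C^m$ function whose Hessian is positive definite outside the solution set. Both constructions interpolate a specially designed sequence of nested convex sets. We borrow from [2] the principle that the KL property is governed by Hausdorff distances between sublevel sets. We know of no earlier result deciding the property for (1.1), or showing that it fails almost surely in a standard random model.

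Our results hold, with probability one, for a class of weights containing both choices above.

First, we obtain an exact criterion. Suppose that $b_k=1$ and that the convex hulls of $a_1,\dots,a_k$ are round and grow slowly, in the sense of Assumptions A and B below. Then $F$ is a KL function if and only if

$$\sum_{k\ge2}\frac{\operatorname{dist}\big(a_k,\operatorname{conv}\{a_1,\dots,a_{k-1}\}\big)}{\max_{i\le k}\|a_i\|^2}<\infty .$$

Second, the solution set alone can force failure. If it has nonempty interior, its boundary is curved in two directions, and the norms $\|a_k\|$ lie between two positive constants, then no choice or ordering of the inequalities gives a KL function. For instance,

$$\sum_{k\ge1}2^{-k}\big(\langle a_k,x\rangle-1\big)_+^2 \tag{1.2}$$

violates the property at *every* point of the unit sphere of $\mathbb R^3$, for *every* dense sequence $\{a_k\}$ in that sphere. The same happens for the semidefinite cone and for a simple separable classification problem.

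Third, failure also occurs at unique minimizers. For $b_k=1$ and independent $a_k$ with density proportional to $\exp(-\|a\|^\beta)$ in dimension $d\ge2$, the property holds exactly when $\beta(d-1)<2$. In particular, (1.2) with Gaussian vectors in $\mathbb R^2$ is almost surely not a KL function.

Finally, we return to PALM. For smooth convex objectives, the key inequality in the proof of [5, Theorem 3.1] holds near a minimizer only if the KL property holds there. That proof therefore cannot be extended to our examples by deriving the inequality in another way. We do not claim that PALM diverges on them. In the random model just described we show that it converges, at the exact rate $(\log\log j)^{-1/\beta}$ after $j$ iterations.

**Outline of the paper.** Section 2 fixes the setting. Section 3 proves the criterion, the curvature obstruction and the threshold for random data. Section 4 gives examples and the consequences for PALM. An appendix collects tail estimates.

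## 2 The Model and Some Preliminaries

### 2.1 The Penalty and Standing Assumptions

Let $a_k\in\mathbb R^d\setminus\{0\}$ and $b_k\in\mathbb R$ for $k\ge1$. We write $\mathbb B$ for the closed unit ball, set $P_0=\mathbb R^d$, and define

$$C_k=\{x:\langle a_k,x\rangle\le b_k\},\qquad P_k=\bigcap_{i\le k}C_i,\qquad S=\bigcap_{k\ge1}C_k,\qquad R_k=\max_{i\le k}\|a_i\|.$$

The letters $c$ and $C$, without a subscript, denote positive constants that may change from line to line.

**Assumption A.** (i) The weights are $p_k=V_kT_k$ with $T_k=\prod_{i<k}(1-V_i)$. Here the $V_k$ are independent copies of a random variable $V\in(0,1)$ such that $\mathbb E V^{-1/2}<\infty$ and $\mathbb E|\log(1-V)|<\infty$.

(ii) The set $S$ is nonempty and $R_{k+1}/R_k\to1$.

**Remark 2.1.** (i) A constant $V$ gives geometric weights, and the words "almost surely" can then be dropped for deterministic data. The law $\mathrm{Beta}(1,\alpha)$, $\alpha>0$, gives the weights of a Dirichlet process [11].

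(ii) The data $(a_k,b_k)$ are deterministic unless stated otherwise. Random data are always independent of the weights, so our results apply to them by conditioning.

We have $T_k=\sum_{i\ge k}p_i$. By the law of large numbers, $k^{-1}\log p_k$ converges almost surely to a finite negative constant. Assumption A(ii) gives, for each $\mu>1$, a constant $C$ such that

$$R_j\le C\mu^{j-k}R_k\qquad(j\ge k). \tag{2.1}$$

Hence the numbers

$$q_k=p_k\|a_k\|^2,\qquad Q_k=\sum_{i\ge k}q_i$$

are almost surely finite and decay exponentially. Since $F=\sum_kq_k\operatorname{dist}(\cdot,C_k)^2$, the function $F$ is convex, its gradient is $2Q_1$-Lipschitz, its minimum is $0$, and $\operatorname{argmin}F=S$.

### 2.2 The KL Property

As in [5], let $\Phi_\eta$ be the set of continuous concave functions $\varphi:[0,\eta)\to\mathbb R_+$ that vanish at $0$ and are $C^1$ with $\varphi'>0$ on $(0,\eta)$.

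**Definition 2.1.** Let $H$ be a $C^1$ convex function with $\min H=0$. It has the *KL property* at a minimizer $\bar x$ if there are $\eta>0$, $\varphi\in\Phi_\eta$ and a neighborhood $U$ of $\bar x$ such that

$$\varphi'(H(x))\,\|\nabla H(x)\|\ge1\qquad\text{for all }x\in U\text{ with }0<H(x)<\eta. \tag{2.2}$$

It is a *KL function* if this holds at every minimizer.

This agrees with [5, Definition 2.3], because the property is automatic at noncritical points. The minimizers at which it fails form a closed set. If a KL function $H$ has a compact set of minimizers, then (2.2) holds with a single $\varphi$ on a neighborhood of that set [5, Lemma 3.6].

## 3 When Is the Penalty a KL Function?

### 3.1 An Informal Guide to the Proofs

Impose the inequalities one at a time. Inside a compact set $U$ meeting $S$, the $k$-th inequality cuts off a piece of depth

$$h_k(U):=\max\{\operatorname{dist}(x,C_k):\ x\in U\cap P_{k-1}\}.$$

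The analysis has three steps.

(i) **The KL property makes the depths summable.** On $P_{k-1}$ only the small weights $p_k,p_{k+1},\dots$ contribute to the gradient. Each cut therefore uses up an increment of $\varphi$ proportional to its depth.

(ii) **For round data the converse holds.** Here we write down a function $\varphi$ explicitly.

(iii) **Geometry decides summability.** The cuts cover the exterior of $S$ by slabs, and slabs of finite total width cannot do this near a doubly curved surface. For random data we estimate the depths directly.

### 3.2 Summability of the Depths

The first lemma is deterministic.

**Lemma 3.1** (Depth inequality)**.** *Let $U$ be a compact set meeting $S$, and put $\eta_0=\max_UF$. Suppose that $F$ satisfies (2.2) on $U$ with $\varphi\in\Phi_\eta$ and $\eta>\eta_0$. Then*

$$\sum_k(q_k/Q_k)^{3/2}\,h_k(U)\le24\,\varphi(\eta_0). \tag{3.1}$$

*Proof.* Consider an index with $h_k=h_k(U)>0$. Let $x_k\in U\cap P_{k-1}$ attain the maximum, and put $s_k=F(x_k)$. Then $q_kh_k^2\le s_k\le\eta_0$, so

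$$(q_k/Q_k)^{3/2}h_k\le q_kQ_k^{-3/2}\sqrt{s_k}. \tag{3.2}$$

The first $k-1$ terms of $F$ vanish at $x_k$. By the Cauchy-Schwarz inequality,

$$\|\nabla F(x_k)\|\le2\sum_{i\ge k}q_i\operatorname{dist}(x_k,C_i)\le2\sqrt{Q_ks_k}.$$

Thus (2.2) gives $Q_k^{-1/2}\le2\sqrt{s_k}\,\varphi'(s_k)$.

Fix $t\in(0,\eta_0/2]$ and let $J$ be the set of these indices with $t<s_k\le2t$. For $k\in J$, concavity gives $Q_k^{-1/2}\le2\sqrt{2t}\,\varphi'(t)$, so $J$ is finite. If $J$ is nonempty and $n$ is its largest element, then

$$\sum_{k\le n}q_kQ_k^{-3/2}\le\int_{Q_n}^{Q_1}u^{-3/2}\,du+Q_n^{-1/2}\le3Q_n^{-1/2}\le6\sqrt{2t}\,\varphi'(t).$$

By (3.2), the contribution of $J$ to (3.1) is at most $12t\varphi'(t)\le24(\varphi(t)-\varphi(t/2))$. Summing over $t=2^{-m}\eta_0$, $m\ge1$, proves the claim. □

We now remove the factors $q_k/Q_k$, using the argument of Jeulin's lemma [10].

**Lemma 3.2** (Removing the weights)**.** *Suppose that Assumption A holds. Let $h_k\ge0$ be deterministic numbers such that $\sum_kh_k=\infty$ and $\inf\{\|a_k\|/R_k:h_k>0\}>0$. Then $\sum_k(q_k/Q_k)^{3/2}h_k=\infty$ almost surely.*

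*Proof.* Write $q_k/Q_k=V_k/Y_k$ with $Y_k=Q_k/(T_k\|a_k\|^2)$, and let $v=\mathbb EV$. When $h_k>0$, inequality (2.1) gives

$$\mathbb EY_k=\sum_{j\ge0}v(1-v)^j\,\frac{\|a_{k+j}\|^2}{\|a_k\|^2}\le C.$$

For these $k$ we get $\mathbb P(q_k/Q_k<t^2)\le\mathbb P(V<t)+Ct$, which tends to $0$ with $t$.

Suppose that, for some finite $N$, the event $E$ on which the series is at most $N$ has positive probability. Choose $t>0$ so that the last bound is at most $\mathbb P(E)/2$. Integrating the series over $E$ gives $N\ge\frac12t^3\,\mathbb P(E)\sum_kh_k=\infty$, a contradiction. □

### 3.3 An Exact Criterion

Put $K_k=\operatorname{conv}\{a_1,\dots,a_k\}$, $\delta_1=0$, and $\delta_k=\operatorname{dist}(a_k,K_{k-1})$ for $k\ge2$. The support functions $g_k(x)=\max_{i\le k}\langle a_i,x\rangle$ satisfy

$$0\le g_k(x)-g_{k-1}(x)\le\delta_k\|x\|. \tag{3.3}$$

**Assumption B.** All $b_k$ equal $1$, and there are $\kappa>0$ and $k_0$ such that $\kappa R_k\mathbb B\subset K_k$ for $k\ge k_0$.

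Under this assumption $P_k\subset(\kappa R_k)^{-1}\mathbb B$ for $k\ge k_0$. When $b_k=1$, Assumptions A(ii) and B hold for every bounded sequence $\{a_k\}$ whose convex hull has the origin in its interior.

**Theorem 3.1** (Criterion for the KL property)**.** *Suppose that Assumptions A and B hold. Then, almost surely, $F$ is a KL function if and only if $\sum_k\delta_k/R_k^2<\infty$.*

*Proof.* (i) Suppose that the series diverges. Let $k>k_0$ with $\delta_k>0$. Then $\|a_k\|>\kappa R_{k-1}$, so Lemma 3.2 applies to the numbers $\delta_k/R_k^2$ and gives

$$\sum_k(q_k/Q_k)^{3/2}\,\delta_k/R_k^2=\infty\quad\text{almost surely}. \tag{3.4}$$

For such $k$, projecting $a_k$ onto $K_{k-1}$ yields a unit vector $\theta$ with $\langle a_k,\theta\rangle=g_{k-1}(\theta)+\delta_k$. The point $x=\theta/g_{k-1}(\theta)$ lies in $P_{k-1}$, and

$$\operatorname{dist}(x,C_k)=\frac{\delta_k}{g_{k-1}(\theta)\|a_k\|}\ge\frac{\delta_k}{R_k^2}.$$

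If $F$ is a KL function, Lemma 3.1 applies on some compact neighborhood $U$ of the compact set $S$. The sets $P_k$ are eventually compact and decrease to $S$, so they eventually lie in $U$. Hence $h_k(U)\ge\delta_k/R_k^2$ for large $k$, and (3.1) contradicts (3.4).

(ii) Suppose that the series converges. For $k\ge k_0$ define

$$\varepsilon_k=\frac1{\kappa R_k}\sum_{j>k}\delta_j\sqrt{T_j},\qquad m_k=\frac1{\kappa R_k}\sum_{i\le k}p_i^{-1/2}.$$

Since $\delta_j\le2R_j$ and $T_j$ decays exponentially, $\varepsilon_k$ decreases to $0$.

Let $\lambda=\mathbb E\sqrt{1-V}\in(0,1)$. For $i\le k\le j$, independence gives $\mathbb E\sqrt{T_j/p_i}\le C\lambda^{j-i}$, and (2.1) gives $(R_kR_{k-1})^{-1}\le C\lambda^{-(j-i)/2}R_j^{-2}$. Therefore

$$\mathbb E\sum_{k>k_0}m_k\varepsilon_{k-1}\le C\sum_j\frac{\delta_j}{R_j^2}\sum_{n\ge0}(n+1)\lambda^{n/2}<\infty .$$

Almost surely, then, we may define

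$$\varphi(s)=20\,m_{k_0}\sqrt s+20\sum_{k>k_0}m_k\varepsilon_{k-1}\Big(1-e^{-\sqrt s/\varepsilon_{k-1}}\Big),$$

where terms with $\varepsilon_{k-1}=0$ are omitted. The terms are concave and increasing, and the series converges uniformly. The differentiated series converges locally uniformly on $(0,\infty)$, because $e^{-\sqrt s/\varepsilon}\le\varepsilon/\sqrt s$. Thus $\varphi\in\Phi_\infty$.

Let $k\ge k_0$ and $y\in P_k$. By (3.3), $(\langle a_i,y\rangle-1)_+\le\|y\|\sum_{k<j\le i}\delta_j$ for all $i$. The triangle inequality in the $\ell^2$ space with weights $p_i$ gives

$$\sqrt{F(y)}\le\|y\|\sum_{j>k}\delta_j\sqrt{T_j}\le\varepsilon_k. \tag{3.5}$$

Now take $x$ with $s=F(x)>0$, and let $k\ge k_0$ be the first index with $2\varepsilon_k\le\sqrt s$. Put

$$w=(g_k(x)-1)_+\le\sqrt s\,\max_{i\le k}p_i^{-1/2},\qquad y=\frac x{1+w}.$$

Then $y\in P_k$ and $\|x-y\|=w\|y\|\le m_k\sqrt s$. By (3.5) and convexity,

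$$\tfrac34s\le F(x)-F(y)\le\|\nabla F(x)\|\,m_k\sqrt s .$$

Either $k=k_0$ or $\sqrt s<2\varepsilon_{k-1}$. In both cases $\varphi'(s)\ge10e^{-2}m_k/\sqrt s$. We conclude that $\varphi'(s)\|\nabla F(x)\|\ge\frac{15}2e^{-2}>1$. □

Up to logarithmic factors, the criterion identifies the convex bodies that have a KL penalty. For a convex body $K$, let $E_n(K)$ be the least Hausdorff distance from $K$ to the convex hull of $n$ of its points.

**Corollary 3.1.** *Let $K$ be a compact convex set with the origin in its interior, and let $S$ be its polar. Consider the systems $\langle a_k,x\rangle\le1$ with solution set $S$, with weights as in Assumption A(i).*

(i) *If $\sum_nE_n(K)<\infty$, then for some such system $F$ is almost surely a KL function.*

(ii) *If for some such system $F$ is almost surely a KL function, then $E_n(K)=O(n^{-1}\log n)$.*

*Proof.* The systems in question are those for which the closed convex hull of $\{a_k\}$ is $K$. They satisfy Assumptions A and B, and the criterion reads $D:=\sum_k\delta_k<\infty$.

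(i) List the vertices of best approximations with $2^m$ points, for all large $m$ in turn. Then $D\le C+\sum_m2^{m+1}E_{2^m}(K)<\infty$.

(ii) Let $g$ be the support function of $K$, and put $\varepsilon=dD\log n/(n-1)$. For a unit vector $\theta$ let $J_\theta=\{k:\langle a_k,\theta\rangle>g(\theta)-\varepsilon\}$. If $1\notin J_\theta$, then $g_k(\theta)$ rises by at least $\varepsilon$ in total at indices of $J_\theta$. So (3.3) gives $\sum_{k\in J_\theta}\delta_k\ge\varepsilon$.

Select the index $1$, together with $n-1$ independent indices drawn with probabilities $\delta_k/D$. This selection misses a given $J_\theta$ with probability at most $n^{-d}$. The unit sphere has an $\varepsilon$-net with $O(n^{d-1})$ points. For large $n$, some selection therefore meets $J_\theta$ for all $\theta$ in the net. The support function of its convex hull is within $C\varepsilon$ of $g$ on the sphere. □

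### 3.4 The Curvature Obstruction

For a ball in $\mathbb R^3$, the error $E_n$ has order $1/n$, so Corollary 3.1 is inconclusive. The next argument settles this borderline case and also locates the failure. Recall that a convex function has a second order expansion almost everywhere, by Alexandrov's theorem.

**Definition 3.1.** The set $S$ is *doubly curved* at $\bar x$ if there are orthonormal vectors $e_1,e_2,e_3$ and a convex function $u$, defined near $0\in\mathbb R^2$ with $u(0)=0$, such that:

(i) for $(\xi,t)$ near $(0,0)$, the point $X(\xi,t)=\bar x+\xi_1e_1+\xi_2e_2+te_3$ lies in $S$ if and only if $t\ge u(\xi)$;

(ii) the point $\bar x+t_0e_3$ is interior to $S$ for some $t_0>0$;

(iii) the Hessian of $u$ is positive definite on a subset of positive area of each neighborhood of $0$.

If $S$ has nonempty interior and a $C^2$ boundary near $\bar x$, it suffices that two principal curvatures at $\bar x$ be nonzero. One takes for $e_1,e_2$ the corresponding principal directions, and for $e_3$ the inner normal.

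The proof below adapts the classical solution of Tarski's plank problem for a disc [12]. That solution uses Archimedes' observation that a slab meets a two-dimensional sphere in an area at most proportional to its width.

**Lemma 3.3** (Covering by slabs)**.** *If $S$ is doubly curved at $\bar x$, then $\sum_kh_k(U)=\infty$ for every closed ball $U$ of positive radius centered at $\bar x$.*

*Proof.* Choose $\rho>0$ with $\bar x+t_0e_3+2\rho\mathbb B\subset S$ and $\bar x+\rho\mathbb B\subset U$. Choose a small closed disc $D$ centered at $0$ and $\varepsilon_0>0$ such that the points

$$x_\varepsilon(\xi)=X(\xi,u(\xi)-\varepsilon),\qquad\xi\in D,\quad0\le\varepsilon\le\varepsilon_0,$$

lie in $\bar x+\rho\mathbb B$, and belong to $S$ exactly when $\varepsilon=0$.

For an integer $n\ge1$, let $Z$ be the set of points $\xi\in D$ where $u$ is differentiable and

$$u(\xi')\ge u(\xi)+\langle\nabla u(\xi),\xi'-\xi\rangle+\tfrac1n\|\xi'-\xi\|^2\qquad\text{for all }\xi'\in D. \tag{3.6}$$

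A point with positive definite Hessian satisfies (3.6) for some $n$. This follows from the second order expansion when $\xi'$ is near $\xi$, and from convexity for the other $\xi'$. We may thus fix $n$ such that $Z$ has positive area.

Fix $\varepsilon\in(0,\varepsilon_0]$ and write $h_k=h_k(U)$. Each $x_\varepsilon(\xi)$ has a first violated inequality. Hence $Z$ is covered by the sets

$$Z_k=\{\xi\in Z:\ 0<\operatorname{dist}(x_\varepsilon(\xi),C_k)\le h_k\}.$$

Suppose that $Z_k$ contains a point $\xi$. Let $\sigma(x)=(\langle a_k,x\rangle-b_k)/\|a_k\|$ and $\tau=-\langle a_k,e_3\rangle/\|a_k\|$. The ball of radius $\rho$ about $x_\varepsilon(\xi)+t_0e_3$ lies in $C_k$, so $\sigma\le-\rho$ at its center. Since $\sigma(x_\varepsilon(\xi))>0$, we get $\tau\ge\tau_0:=\rho/t_0$.

We can therefore write $\sigma(x_\varepsilon(\cdot))=\tau(\varepsilon-w(\cdot))$, where $w-u$ is affine. Moreover $w\ge0$ on $D$, because $x_0(D)\subset S$. Thus $w$ maps $Z_k$ into an interval $I$ of length at most $\min\{\varepsilon,h_k/\tau_0\}$.

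Use polar coordinates $(r,\omega)$ centered at a minimizer $\xi_0$ of $w$ on $D$. Along each ray in $D$, the function $w$ is Lipschitz and nondecreasing. Inequality (3.6) also holds for $w$, and taking $\xi'=\xi_0$ shows that $\partial_rw\ge r/n$ on $Z$. Consequently,

$$\operatorname{area}(Z_k)=\iint_{Z_k}r\,dr\,d\omega\le n\iint_{D\cap\{w\in I\}}\partial_rw\,dr\,d\omega\le2\pi n\,|I|.$$

Summing over $k$ gives

$$0<\operatorname{area}(Z)\le2\pi n\sum_k\min\{\varepsilon,h_k/\tau_0\}.$$

If $\sum_kh_k$ were finite, the right-hand side would tend to $0$ with $\varepsilon$, by dominated convergence. □

**Theorem 3.2** (Two curvatures exclude the KL property)**.** *Suppose that Assumption A holds and that $0<\inf_k\|a_k\|\le\sup_k\|a_k\|<\infty$. Let $\Gamma$ be the set of points at which $S$ is doubly curved. Almost surely, $F$ fails the KL property at every point of the closure of $\Gamma$.*

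*Proof.* Take a countable dense subset of $\Gamma$ and the closed balls $U$ of positive rational radius centered at its points. By Lemmas 3.2 and 3.3, almost surely the series in (3.1) diverges for all these balls. By Lemma 3.1, the KL property fails at their centers. The minimizers at which it fails form a closed set. □

**Remark 3.1.** (i) One curvature is not enough. Planar convex bodies satisfy $E_n=O(n^{-2})$ [6], so each of them has a KL penalty by Corollary 3.1(i). The same is then true of a circular cylinder.

(ii) The low smoothness of the squared hinge is not the cause. For the function $\sum_kq_k\operatorname{dist}(\cdot,C_k)^r$ with $r>2$, Hölder's inequality bounds the gradient at $x_k$ by $rQ_k^{1/r}s_k^{1-1/r}$. The proof of Lemma 3.1 then gives (3.1) with exponent $1+1/r$ and constant $4r(r+1)$. Hence $\sum_k2^{-k}\operatorname{dist}(\cdot,C_k)^r$, which is $C^m$ for $m<r$, also fails the property on $\Gamma$.

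### 3.5 Random Data with a Unique Minimizer

In this subsection $d\ge2$, $b_k=1$, and the $a_k$ are independent copies of a vector $a$ with density proportional to $\exp(-\|a\|^\beta)$, where $\beta>0$. Put $\nu=(d-1)/2$ and, for any unit vector $\theta$,

$$G(t)=\mathbb P(\langle a,\theta\rangle>t),\qquad N(t)=\mathbb P(\|a\|>t).$$

Writing $\asymp$ for equality up to bounded factors as $t\to\infty$, we have (see the Appendix)

$$\begin{gathered}N(t)\asymp t^{d-\beta}e^{-t^\beta},\qquad N(t\pm t^{1-\beta})\asymp N(t)\asymp t^{\beta\nu}G(t),\\ \mathbb E(\|a\|-t)_+\asymp t^{1-\beta}N(t).\end{gathered} \tag{3.7}$$

Estimates like the next one are classical for random polytopes, see, *e.g.*, [7]. We prove the version we need.

**Lemma 3.4** (The hulls are round)**.** *Fix $\varepsilon\in(0,1)$. For large $m$, define $t_m$ by $G(t_m)=m^\varepsilon2^{-m}$, and put $r_m=t_m-t_m^{1-\beta}$. Almost surely, $r_m\mathbb B\subset K_{2^m}$ for large $m$. Moreover, both $R_k$ and $\min_{\|\theta\|=1}g_k(\theta)$ are asymptotic to $(\log k)^{1/\beta}$.*

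*Proof.* By (3.7), $t_m^\beta\sim r_m^\beta\sim m\log2$. The first estimate in (3.7) and the Borel-Cantelli lemma give $R_k\le(1+o(1))(\log k)^{1/\beta}$.

Take an $m^{-2}$-net of the sphere with $O(m^{2d})$ points. The probability that $g_{2^m}\le t_m$ somewhere on the net is at most $Cm^{2d}\exp(-m^\varepsilon)$, which is summable. The function $g_{2^m}$ is $R_{2^m}$-Lipschitz, and $R_{2^m}m^{-2}\le t_m^{1-\beta}$ for large $m$. So eventually $g_{2^m}\ge r_m$ on the whole sphere. The asymptotics follow by monotonicity in $k$. □

**Theorem 3.3** (A sharp threshold)**.** *For these data, and weights as in Assumption A(i), the following holds almost surely. The origin is the only minimizer of $F$, and $F$ is a KL function if and only if $\beta(d-1)<2$.*

*Proof.* By Lemma 3.4, almost surely $S=\{0\}$ and Assumptions A and B hold. By Theorem 3.1, it remains to decide the convergence of $\Sigma=\sum_k\delta_k/R_k^2$.

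(i) Suppose that $\nu<1/\beta$, and use Lemma 3.4 with $\varepsilon<1/\beta-\nu$. For large $m$ and $2^m<k\le2^{m+1}$, we have $\delta_k/R_k^2\le(\|a_k\|-r_m)_+/r_m^2$. By (3.7), the sum of these upper bounds over the block has expectation at most

$$C\,2^m\,t_m^{-1-\beta+\beta\nu}\,G(t_m)\le C\,m^{-1-1/\beta+\nu+\varepsilon}.$$

This is summable in $m$, so $\Sigma<\infty$ almost surely.

(ii) Suppose that $\nu\ge1/\beta$. For large $m$ define $\tau_m$ by $G(\tau_m)=2^{-m}$, so that $\tau_m^\beta\sim m\log2$. Call an index $k\in(2^{m-1},2^m]$ *exposed* if

$$\|a_k\|>\tau_m+\tau_m^{1-\beta}\qquad\text{and}\qquad\langle a_i,a_k/\|a_k\|\rangle\le\tau_m\quad\text{for all }i<k.$$

An exposed index has $\delta_k\ge\tau_m^{1-\beta}$. Almost surely, for large $m$, it thus contributes at least $cm^{-1-1/\beta}$ to $\Sigma$.

Conditioning on $a_k$ shows that $k$ is exposed with probability

$$N(\tau_m+\tau_m^{1-\beta})\,(1-2^{-m})^{k-1}\asymp m^\nu2^{-m}.$$

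So the number $X_m$ of exposed indices in the block has mean at least $cm^\nu$. It is bounded by the number of indices satisfying the first condition alone, a binomial variable with mean $O(m^\nu)$. Hence $(\mathbb EX_m^2)^{1/2}\le Cm^\nu$.

The increasing sums $W_n=\sum_{m\le n}m^{-1-1/\beta}X_m$ therefore satisfy $\mathbb EW_n\to\infty$ and, by Minkowski's inequality, $(\mathbb EW_n^2)^{1/2}\le C\,\mathbb EW_n$. The Paley-Zygmund inequality gives $\mathbb P(W_n\ge\frac12\mathbb EW_n)\ge c$. It follows that $\mathbb P(\Sigma=\infty)>0$.

Permuting finitely many $a_k$ changes only finitely many terms of $\Sigma$. By the Hewitt-Savage zero-one law, $\Sigma=\infty$ almost surely. □

## 4 Applications

### 4.1 Three Convex Problems without the KL Property

The weights below satisfy Assumption A(i), and the conclusions hold almost surely, by Theorem 3.2.

**Example 4.1** (The Euclidean ball)**.** Let $d\ge3$ and $b_k=1$, and let $\{a_k\}$ be any dense sequence in the unit sphere. Then $S=\mathbb B$, and the KL property fails on the whole sphere.

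**Example 4.2** (Semidefinite feasibility)**.** Let $\{v_k\}$ be dense in the unit sphere of $\mathbb R^n$, $n\ge3$. On symmetric matrices consider

$$F(X)=\sum_kp_k\,(-v_k^TXv_k)_+^2 .$$

Here $S$ is the semidefinite cone. In a suitable orthonormal basis, an element of rank $n-1$ is $\operatorname{diag}(A,0)$ with $A\succ0$. Replace its last row and column by $(\xi,t)$, where $\xi=(\xi_1,\xi_2,0,\dots,0)$. The resulting matrix lies in $S$ if and only if $t\ge\xi^TA^{-1}\xi$, so $S$ is doubly curved there. By density, the KL property fails at every singular positive semidefinite matrix.

**Example 4.3** (Separable classification)**.** Let $\mu$ be the law of a feature vector $\zeta\in\mathbb R^d$, $d\ge3$, multiplied by its label $\pm1$. Suppose that the support of $\mu$ is a ball $\bar\zeta+\rho\mathbb B$ with $0<\rho<\|\bar\zeta\|$. Draw $\Pi$ from a Dirichlet process with base law $\mu$, and consider the risk

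$$F(x)=\int(1-\langle\zeta,x\rangle)_+^2\,d\Pi(\zeta).$$

By [11], $\Pi$ puts the masses $p_k$ at independent samples from $\mu$, so $F$ has the form (1.1). The samples are dense in the ball, which gives $S=\{x:\langle\bar\zeta,x\rangle-\rho\|x\|\ge1\}$. This set is bounded by one sheet of a two-sheeted hyperboloid, whose principal curvatures are positive. The KL property fails on the whole sheet, including at the maximum margin classifier.

The same holds for posterior draws. Indeed, after finitely many observations from $\mu$, the posterior is a Dirichlet process whose base law has the same support.

**Remark 4.1.** The sum $F_n$ of the first $n$ terms of $F$ is semi-algebraic, hence KL, but not uniformly in $n$. Lemma 3.1 and its proof apply to finite sums. Take Example 4.1 with $p_k=2^{-k}$, and fix a ball $U$ centered on the sphere. Any $\varphi_n$ that satisfies the hypothesis of that lemma for $F_n$ on $U$ must obey

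$$\varphi_n\big(\max_UF_n\big)\ge\tfrac1{68}\sum_{k\le n}h_k(U)\longrightarrow\infty .$$

### 4.2 Consequences for PALM

Let $H$ be convex with an $L$-Lipschitz gradient and $\min H=0$. Split the variable into two blocks, $z=(x,y)$, and fix $\gamma_1,\gamma_2>1$. Without nonsmooth terms, PALM is the iteration

$$x^{j+1}=x^j-\frac{\nabla_xH(x^j,y^j)}{\gamma_1L},\qquad y^{j+1}=y^j-\frac{\nabla_yH(x^{j+1},y^j)}{\gamma_2L}. \tag{4.1}$$

Both standing assumptions of [5] hold. Put $\Delta_j=\|z^{j+1}-z^j\|$. There is $M\ge1$, depending only on $L,\gamma_1,\gamma_2$, such that

$$\begin{gathered}M^{-1}\|\nabla H(z^j)\|\le\Delta_j\le M\|\nabla H(z^j)\|,\qquad\Delta_{j+1}\le M\Delta_j,\\ M^{-1}\Delta_j^2\le H(z^j)-H(z^{j+1})\le M\Delta_j^2 .\end{gathered} \tag{4.2}$$

The first line follows from (4.1) and the Lipschitz continuity of $\nabla H$. In the second, the lower bound is [5, Lemma 3.3]. The upper bound follows from the convexity inequality $H(z^j)-H(z^{j+1})\le\|\nabla H(z^j)\|\Delta_j$.

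The proof of finite length in [5] sums the inequality [5, (3.38)]. After absorbing a constant into $\varphi$, it reads

$$2\Delta_j\le\Delta_{j-1}+\varphi(H(z^j))-\varphi(H(z^{j+1})). \tag{4.3}$$

The next result is a converse, in the spirit of the characterization of the KL property by piecewise gradient iterations in [2].

**Proposition 4.1** (The length inequality requires the KL property)**.** *For a minimizer $\bar z$ of $H$, the following are equivalent.*

(i) *$H$ has the KL property at $\bar z$.*

(ii) *There are $\eta>0$, $\varphi\in\Phi_\eta$ and a neighborhood $U\subset\{H<\eta\}$ of $\bar z$ such that (4.3) holds for any three consecutive iterates in $U$ of any sequence (4.1).*

*Proof.* Assume (i), and let $z^j$ be close to $\bar z$. If $H(z^j)>0$, then concavity, (2.2) and (4.2) give $\varphi(H(z^j))-\varphi(H(z^{j+1}))\ge\Delta_j/M^2$. If $H(z^j)=0$, then $\Delta_j=0$. So (ii) holds with $2M^2\varphi$.

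Assume (ii). Start from $z^0$ close to $\bar z$, with $s=H(z^0)>0$, and put $g=\|\nabla H(z^0)\|$. Let $j\ge1$ be the first index with $\Delta_j>\frac34\Delta_{j-1}$, and let $j=\infty$ if there is none. By (4.2),

$$\sum_{i\le j}\Delta_i\le(4+M)Mg .$$

These steps thus stay in $U$ when $z^0$ is close enough to $\bar z$. Together they decrease $H$ by at most $M'g^2$, where $M'=(4+M)^2M^3$.

If $s\le2M'g^2$, then $g\sqrt{2M'/s}\ge1$. This covers the case $j=\infty$, in which the iterates converge to a critical point and hence to a minimizer.

Otherwise $j$ is finite and $H(z^{j+1})\ge s/2$. Then (4.3) gives

$$\tfrac23\Delta_j\le2\Delta_j-\Delta_{j-1}\le\varphi'(s/2)\,M\Delta_j^2 .$$

Since $0<\Delta_j\le M^2g$, we obtain $\frac32M^3\varphi'(s/2)\,g\ge1$.

In both cases (2.2) holds at $z^0$ with the function $s\mapsto3M^3\varphi(s/2)+2\sqrt{2M's}$. □

Thus no $\varphi$ makes (4.3) valid near the points of failure found in Section 3. Our last result shows how far the random model is from the polynomial rates of [5, Remark 3.4]. It holds on both sides of the threshold in Theorem 3.3.

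**Theorem 4.1** (Exact rate of PALM)**.** *In the setting of Theorem 3.3, take $H=F$ and $L=2Q_1$. Almost surely, every sequence (4.1) with $z^0\ne0$ satisfies*

$$\lim_{j\to\infty}(\log\log j)^{1/\beta}\,\|z^j\|=1 .$$

*Proof.* (i) *Upper bound.* A finite convex function with a unique minimizer is coercive, so the iterates are bounded. Convexity gives $F(z^j)\le\|\nabla F(z^j)\|\|z^j\|$. With (4.2) this yields $F(z^j)-F(z^{j+1})\ge cF(z^j)^2$, and hence the usual bound $F(z^j)\le C/j$ (*cf.* [1]).

Let $n=\lfloor\log j/\log\log j\rfloor$. Then $\min_{i\le n}p_i=j^{-o(1)}$, so

$$g_n(z^j)\le1+\Big(F(z^j)\big/\min_{i\le n}p_i\Big)^{1/2}=1+o(1).$$

Since $\log n\sim\log\log j$, Lemma 3.4 gives $\|z^j\|\le(1+o(1))(\log\log j)^{-1/\beta}$.

(ii) *Lower bound.* Each half step of (4.1) is the identity minus a strict contraction, so it is injective. It also fixes $0$. Hence no iterate equals $0$.

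On the ball $R_n^{-1}\mathbb B$ the first $n$ terms of $F$ vanish, so $\|\nabla F(z)\|\le2Q_{n+1}\|z\|$ there. Thus

$$\Delta_i\le2MQ_{n+1}\|z^i\|\qquad\text{whenever }\|z^i\|\le1/R_n. \tag{4.4}$$

Since $z^i\to0$, it follows that $\|z^{i+1}\|/\|z^i\|\to1$.

Now let $n=\lceil\log j\cdot\log\log j\rceil$. Then $R_n\sim(\log\log j)^{1/\beta}$, and $Q_{n+1}\le j^{-2}$ for large $j$. We need only consider those $j$ with $\|z^j\|\le1/R_n$. Let $i<j$ be the last index with $\|z^i\|>1/R_n$. It exists for large $j$ and tends to infinity with $j$, because all iterates are nonzero. By (4.4),

$$\|z^j\|\ge(1-2Mj^{-2})^j\,\|z^{i+1}\|\ge\frac{1-o(1)}{R_n}.$$

This is the required bound. □

## 5 Appendix: Tail Estimates

We verify (3.7). The direction $\omega=a/\|a\|$ is uniform on the sphere and independent of $\|a\|$. For $0<u\le1$, the probability $\mathbb P(\langle\omega,\theta\rangle>1-u)$ lies between two constant multiples of $u^\nu$. Hence

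$$N(t)\asymp\int_t^\infty\rho^{d-1}e^{-\rho^\beta}d\rho,\qquad G(t)\asymp\int_t^\infty(1-t/\rho)^\nu\rho^{d-1}e^{-\rho^\beta}d\rho .$$

Substitute $\rho^\beta=t^\beta+y$. Then

$$\rho^{d-1}e^{-\rho^\beta}d\rho=\beta^{-1}t^{d-\beta}e^{-t^\beta}(1+yt^{-\beta})^{d/\beta-1}e^{-y}\,dy .$$

Moreover, $t^\beta(1-t/\rho)$ is at most $y/\beta$, and tends to $y/\beta$ as $t\to\infty$. Dominated convergence gives $N(t)\asymp t^{d-\beta}e^{-t^\beta}$ and $G(t)\asymp t^{-\beta\nu}N(t)$.

The estimate for $N(t\pm t^{1-\beta})$ follows from $(t\pm t^{1-\beta})^\beta=t^\beta+O(1)$. The last estimate in (3.7) follows from the same substitution in $\mathbb E(\|a\|-t)_+=\int_t^\infty N(\rho)\,d\rho$.
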